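# RATES OF CONVERGENCE OF POWER POSTERIORS WITH AND WITHOUT BRACKETING

Claude

*Autonomous unpublished manuscript*

We determine how far bracketing entropy can be replaced by metric entropy in posterior rate theorems when the likelihood of an i.i.d. sample is raised to a fixed power $\beta>1$. Suppose that the prior puts enough mass near the true density and that the Hellinger metric entropy is $O(u^{-1/p})$. This alone does not imply consistency. If the bracketing entropy is $O(u^{-1/q})$, $0<q<p$, the worst case rate is exactly $\{n^s(\log n)^{p/\beta}\}^{-1/(2s+1)}$, where $s=p/\beta+(1-1/\beta)q$. If instead the model is convex, the usual rate $n^{-p/(2p+1)}$ holds without brackets below an explicit critical power, and consistency can fail above it. Two examples supply the lower bounds.

## 1. Introduction

The two original theorems on posterior rates measure the size of the model in different ways. Shen and Wasserman (2001) use Hellinger bracketing entropy. Ghosal, Ghosh and van der Vaart (2000) use Hellinger metric entropy, which is smaller. It is tempting to conclude that brackets are superfluous.

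However, the bracketing argument proves more. It controls the supremum of the likelihood ratio through the inequality of Wong and Shen (1995), so it applies equally to the *power posterior*

$$\pi_\beta(A|Y^n)=\frac{\int_A\prod_{i=1}^n f_\eta(Y_i)^\beta\,d\pi(\eta)}{\int\prod_{i=1}^n f_\eta(Y_i)^\beta\,d\pi(\eta)}\tag{1.1}$$

for every $\beta\ge1$. Such powers occur in data cloning [Lele, Dennis and Lutscher (2007)] and in the cold posteriors of Wenzel et al. (2020). The metric entropy argument uses the fact that a likelihood ratio has mean at most one, which is lost when $\beta>1$.

This paper shows how far the bracketing condition can be weakened for a fixed $\beta>1$. Suppose that the metric entropy is $O(u^{-1/p})$ and that the prior has enough mass near the truth not to limit the rate.

(a) With no further assumption, (1.1) can be inconsistent, even when half of the prior mass is at the true density (Theorem 7).

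(b) If the bracketing entropy is $O(u^{-1/q})$ with $0<q<p$, the rate is

$$\varepsilon_n=\left\{n^s(\log n)^{p/\beta}\right\}^{-1/(2s+1)},\qquad s=\frac1\beta\,p+\Big(1-\frac1\beta\Big)q.\tag{1.2}$$

Neither the exponent nor the logarithm can be improved (Theorems 2 and 5). Thus bracketing enters with weight exactly $1-1/\beta$.

(c) If the model is convex, the rate $n^{-p/(2p+1)}$ holds with no brackets, envelope or moment condition whenever $\beta<\beta^*(p)$, where

$$\beta^*(p)=\begin{cases}1+2p,&0<p\le1/2,\\ 1/(1-p),&1/2\le p<1,\\ \infty,&p\ge1.\end{cases}\tag{1.3}$$

For every $\beta>\beta^*(p)$, consistency can fail (Theorems 3 and 6). When $p>1$, the supremum of the likelihood ratio over any countable subset of a convex model is also controlled by metric entropy alone. This is false for $p<1$ (Theorems 4 and 6).

Most work on power posteriors concerns $\beta<1$, where no entropy condition is needed; see Walker and Hjort (2001), Zhang (2006) and Bhattacharya, Pati and Yang (2019). Zhang also gives bounds that use brackets at a single scale, and Grünwald and Mehta (2019) relate such information bounds to empirical processes. Ray, Avella Medina and Rush (2026) allow large powers in parametric models, and Mildner (2026) studies general learning rates in infinite dimensions. For maximum likelihood, the sharpness of bracketing bounds is studied by Birgé and Massart (1993) and Han (2021). We know of no earlier form of (1.2) or (1.3).

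Section 2 fixes notation. Section 3 reduces the problem to bounding the large values that an estimated density can take at its own data points. Section 4 contains the upper bounds, and Sections 5 and 6 the lower bounds. Section 7 lists what remains open. Two proofs are deferred to the Appendix.

Several of our tools are borrowed. The variational argument in Lemma 2 follows Zhang (2006), and the truncated logarithm is from Wong and Shen (1995). Mutual information with a single observation was used by Bu, Zou and Veeravalli (2020), and chained mutual information by Asadi, Abbe and Verdú (2018). Averaging independent copies within a convex set goes back to Maurey [Pisier (1981)]. The main new step is Lemma 4, which chains over the number of copies.

## 2. Notation

The model is a family $\{f_\eta;\eta\in\Omega\}$ of densities with respect to a σ-finite measure $\mu$. The sample space and $\Omega$ are standard Borel, and $f_\eta(y)$ is jointly measurable. We call $\Omega$ convex if the densities form a convex subset of $L_1(\mu)$. The observations $Y^n=(Y_1,\dots,Y_n)$ are i.i.d. with density $f_\theta$, $\theta\in\Omega$.

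Let $h(f,f')=\|\sqrt f-\sqrt{f'}\|_{L_2(\mu)}$ and $h(\theta,\eta)=h(f_\theta,f_\eta)$. Let $K(\theta,\eta)$ be the Kullback-Leibler divergence. The metric entropy $H(u)$ is the logarithm of the least number of Hellinger balls of radius $u$, centered at densities, that cover the model. The bracketing entropy $H_B(u)$ is defined in the same way with brackets $\{f;\ f^L\le f\le f^U\text{ a.e.}\}$, $h(f^L,f^U)\le u$. We consider the conditions

$$H(u)\le C_0u^{-1/p},\tag{2.1}$$

$$H_B(u)\le C_0u^{-1/q},\tag{2.2}$$

for all $u>0$. After enlarging $C_0$, it is enough to verify them for small $u$.

Throughout, $t_n$ is any number such that

$$\pi\{\eta;\ K(\theta,\eta)\le t_n\}\ge e^{-2nt_n}.\tag{2.3}$$

This is the prior condition of Shen and Wasserman without their variance requirement. If $\pi(\{\theta\})=1/2$, we may take $t_n=1/n$. Define

$$\Lambda_n(\eta)=\prod_{i=1}^n\frac{f_\eta(Y_i)}{f_\theta(Y_i)},\qquad Z_n=\int\Lambda_n^\beta\,d\pi,\qquad R_n=E_\theta\int h^2(\theta,\eta)\,d\pi_\beta(\eta|Y^n).$$

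Every bound on $R_n$ includes the assertion that $0<Z_n<\infty$ a.s. If $R_n=O(\varepsilon_n^2)$, then by Markov's inequality $\pi_\beta(h(\theta,\eta)>K_n\varepsilon_n|Y^n)\to0$ in probability whenever $K_n\to\infty$. That is, the rate is $\varepsilon_n$.

We write $a\preceq b$ if $a\le Cb$, and $a\sim b$ if $a\preceq b\preceq a$. Unless stated otherwise, $C$ depends only on $\beta$, $C_0$ and the exponents.

## 3. Information bounds

By an *estimator* we mean a random element $\eta$ of $\Omega$ drawn from a Markov kernel given $Y^n$. Let $Y$ be one of $Y_1,\dots,Y_n$, with the index chosen uniformly and independently of everything else. Write $P,E$ for the joint law of $(\eta,Y)$, and $P_0,E_0$ for the product of its marginals. Thus $P$ evaluates the estimator at one of its own data points and $P_0$ at a fresh point.

Let $I$ denote mutual information and let $\varphi(x)=x\log x-x+1\ge0$. If $I(\eta;Y)<\infty$, then $D=dP/dP_0$ exists and $I(\eta;Y)=E_0\varphi(D)$. We use the same notation for other random elements in place of $\eta$.

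**LEMMA 1.** *Let $\zeta$ be a random element and let $Y$ be chosen at random from $N$ i.i.d. observations $Y^N$. Then $I(\zeta;Y)\le I(\zeta;Y^N)/N$, and this is at most $k/N$ if $\zeta$ takes at most $e^k$ values. If $I(\zeta;Y)<\infty$, $\lambda>0$ and $W$ is a $P_0$-integrable function of $(\zeta,Y)$, then*

$$\lambda EW\le E_0[\varphi(D);W\ne0]+E_0(e^{\lambda W}-1),\tag{3.1}$$

$$(E-E_0)W\le\frac1\lambda E_0[\varphi(D);W\ne0]+\frac\lambda2E_0[W^2e^{\lambda W_+}].\tag{3.2}$$

PROOF. Convexity of the divergence gives $I(\zeta;Y)\le N^{-1}\sum_iI(\zeta;Y_i)$. By independence, $I(\zeta;Y_i)\le I(\zeta;Y_i|Y^{i-1})$, and the latter terms sum to $I(\zeta;Y^N)$. For (3.1), integrate the inequality $xw\le\varphi(x)+e^w-1$ over $\{W\neq0\}$, with $x=D$ and $w=\lambda W$. For (3.2), also use $e^w-1-w\le w^2e^{w_+}/2$. □

For a given estimator put

$$X=\frac{f_\eta(Y)}{f_\theta(Y)},\qquad\rho^2=Eh^2(\theta,\eta),\qquad g(x)=\max(\log x,-2).$$

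The function $g$ is $e^2$-Lipschitz in $x$ and $2e$-Lipschitz in $\sqrt x$. Since $g(x)\le2(\sqrt x-1)$,

$$E_0g(X)\le-\rho^2.\tag{3.3}$$

The next lemma removes the prior from the problem.

**LEMMA 2.** *Let $\beta\ge1$. Suppose that every estimator with $I(\eta;Y^n)<\infty$ satisfies*

$$Eg(X)-\beta^{-1}I(\eta;Y)\le-\rho^2/4+\varepsilon^2.\tag{3.4}$$

*Then $R_n\le4\varepsilon^2+12t_n$.*

PROOF. For $L\ge1$ let $Z_{n,L}=\int(\Lambda_n\wedge L)^\beta d\pi$. Since $E_\theta\Lambda_n\le1$, we have $E_\theta\log(\Lambda_n(\eta)\wedge L)\ge-nK(\theta,\eta)-1/L$. Restrict the integral to the set in (2.3) and apply Jensen's inequality to get

$$E_\theta\log Z_{n,L}\ge-2nt_n-\beta nt_n-\beta/L.$$

In particular $Z_{n,L}>0$ a.s. Draw $\eta$ from $dQ_L=(\Lambda_n\wedge L)^\beta d\pi/Z_{n,L}$. Mutual information is at most the expected divergence of the kernel from any fixed distribution, so

$$I(\eta;Y^n)\le E\log\frac{dQ_L}{d\pi}(\eta)=\beta E\log(\Lambda_n(\eta)\wedge L)-E_\theta\log Z_{n,L}<\infty.$$

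By Lemma 1 and (3.4),

$$E_\theta\log Z_{n,L}\le\beta nEg(X)-nI(\eta;Y)\le\beta n(\varepsilon^2-\rho^2/4).$$

Monotone convergence shows that $Z_n<\infty$ a.s. Hence $Q_L\to\pi_\beta(\cdot|Y^n)$ in total variation, a.s. The two bounds on $E_\theta\log Z_{n,L}$ give $\rho^2\le4\varepsilon^2+12t_n+4/(nL)$. Let $L\to\infty$. □

Only large upward deviations of $f_\eta$ from a coarse approximation can spoil (3.4). We call these deviations spikes.

**LEMMA 3.** *Let $I(\eta;Y^n)<\infty$. Let $f^{(0)}$ be a density determined by $\eta$, taking at most $e^k$ values, with $h(f_\eta,f^{(0)})\le d$. For $v\ge1$ define*

$$X_0=\frac{f^{(0)}(Y)}{f_\theta(Y)},\qquad V=\sqrt X-\sqrt{X_0},\qquad A=\{V>v\},$$

*and, for events $A'\subset A$,*

$$T(A')=E[3+\log V^2;A']-\beta^{-1}E_0[\varphi(D);A'].$$

*Then, with $C$ depending only on $\beta$ and $v$,*

$$Eg(X)-\beta^{-1}I(\eta;Y)\le-\rho^2/2+60k/n+Cd^2+T(A).$$

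PROOF. We have $g(x)^2e^{g(x)_+/2}\le30(\sqrt x-1)^2$. For $x\le1$ this follows from the Lipschitz bound, and for $x\geq1$ from $\log z\le(z-1)/\sqrt z$ with $z=\sqrt x$. Also $E_0(\sqrt{X_0}-1)^2\le2\rho^2+2d^2$. So (3.2), with $\zeta=f^{(0)}$ and $\lambda=1/60$, gives

$$(E-E_0)g(X_0)\le60k/n+\rho^2/2+d^2/2.\tag{3.5}$$

Let $W=g(X)-g(X_0)$. Then $|W|\le2e|V|$ and $E_0V^2\le d^2$, while $W\le2ev$ on $A^c$. By (3.2) with $\zeta=\eta$ and $\lambda=\beta$,

$$(E-E_0)[W;A^c]\le\beta^{-1}E_0[\varphi(D);A^c]+Cd^2.$$

On $A$ we have $0\le W\le2\log(1+eV)\le3+\log V^2$. Hence $(E-E_0)[W;A]\le E[3+\log V^2;A]$. Add these three bounds to (3.3). □

## 4. General results

We now bound $T(A)$, first by brackets and then by convexity.

### 4.1. Models with brackets

**THEOREM 1.** *Let $\beta\ge1$ and $0<\delta\le\Delta$, and suppose that $H(\delta)$ and $H_B(\Delta)$ are finite. Then, with a constant depending only on $\beta$,*

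$$R_n\preceq\frac{H(\delta)+H_B(\Delta)}n+\delta^{2/\beta}\Delta^{2-2/\beta}+t_n.$$

PROOF. Intersect the balls of a minimal $\delta$-covering with the brackets of a minimal $\Delta$-bracketing, and make the resulting sets disjoint. This partitions $\Omega$ into at most $e^k$ cells, where $k=H(\delta)+H_B(\Delta)$. Given an estimator with finite information, let $\zeta$ be its cell and let $f^{(0)}$ be a fixed member of that cell. Apply Lemma 3 with $d=2\delta$ and $v=1$.

Let $(f^L,f^U)$ be the bracket of the cell, and let $\bar V$ be the value of $(\sqrt{f^U}-\sqrt{f^L})/\sqrt{f_\theta}$ at $Y$. Then $V\le\bar V$ a.s. under $P_0$, hence under $P$, and $E_0\bar V^2\le\Delta^2$. Let $D_0$ be the density $dP/dP_0$ for the pair $(\zeta,Y)$.

Fix $A'\subset A$. We use $\log x\le1+\varphi(x)/x$ twice, for $x=D$ and for $x=D_0$, to get

$$T(A')\le E\left[4+\frac1\beta\log\frac{V^2}D+\Big(1-\frac1\beta\Big)\log\frac{\bar V^2}{D_0}+\frac{\varphi(D_0)}{D_0};\ A'\right].$$

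Now $E[V^2/D;A']\le E_0[V^2;A']$ and $E[\bar V^2/D_0]\le\Delta^2$. By Jensen's inequality on $A'$,

$$T(A')\le a\log\frac za+E\left[\frac{\varphi(D_0)}{D_0};A'\right],\tag{4.1}$$

where

$$a=P(A'),\qquad z=e^4\{E_0[V^2;A']\}^{1/\beta}\Delta^{2-2/\beta},$$

and the first term is 0 if $a=0$. By Lemma 1, $E[\varphi(D_0)/D_0]\le k/n$.

Take $A'=A$ and use $a\log(z/a)\le z$. Since $\delta^2\le\delta^{2/\beta}\Delta^{2-2/\beta}$, Lemmas 2 and 3 give the result. □

REMARK. A single bracket already helps. Under (2.1), an integrable envelope gives the rate $\max\{n^{-s/(2s+1)},t_n^{1/2}\}$ with $s=p/\beta$.

Under (2.1) and (2.2), Theorem 1 gives the exponent in (1.2). Chaining through about $\log\log n$ levels gains the logarithm.

**THEOREM 2.** *Let $\beta>1$ and $0<q<p$, and assume (2.1) and (2.2). Then $R_n\preceq\varepsilon_n^2+t_n$ for all large $n$, where $\varepsilon_n$ is given by (1.2).*

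PROOF. Put $k=n\varepsilon_n^2$, so that $\varepsilon_n=k^{-s}(\log n)^{-p/\beta}$. Let

$$\Delta=k^{-q},\qquad\delta_j=(2^jk)^{-p},\qquad J=\lfloor\log_2\log n\rfloor.$$

Use the partition from the previous proof with $\delta=\delta_0$. It has at most $e^{2C_0k}$ cells. Since $p>s$,

$$\lambda\equiv\log(\varepsilon_n^2/\delta_0^2)\sim\log n\sim2^J.$$

In particular $\delta_0\le\varepsilon_n$, and it suffices to show that $T(A)\preceq\varepsilon_n^2$.

For $1\le j\le J$, let $f^{(j)}$ be the first center of a minimal $\delta_j$-covering within $\delta_j$ of $f_\eta$, and put $X_j=f^{(j)}(Y)/f_\theta(Y)$. Let $A_j$ be the part of $A$ on which $j$ is the first index with $\sqrt{X_j}-\sqrt{X_0}>V/2$. Let $A_{J+1}$ be the rest of $A$. Write $a_j,z_j$ for the quantities in (4.1) when $A'=A_j$.

On $A_j$ we have $V\le2(\sqrt X-\sqrt{X_{j-1}})$. So $E_0[V^2;A_j]\le16\delta_{j-1}^2$, and

$$z_j\preceq2^{2p(J-j)/\beta}\varepsilon_n^2,\qquad 1\le j\le J+1.$$

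For $j\le J$, $A_j$ is contained in $B_j=\{\sqrt{X_j}-\sqrt{X_0}>1/2\}$, and $P_0(B_j)\le36\delta_0^2$. The pair $(f^{(0)},f^{(j)})$ takes at most $\exp(C2^jk)$ values. Apply (3.1) to this pair and the indicator of $B_j$:

$$a_j\le\lambda^{-1}\left(C2^j\varepsilon_n^2+36e^\lambda\delta_0^2\right)\preceq2^{j-J}\varepsilon_n^2.$$

Choose $\sigma\in(0,1)$ with $1-\sigma>2p\sigma/\beta$. Since $a\log(z/a)\le\sigma^{-1}a^{1-\sigma}z^\sigma$, summing a geometric series gives $\sum_{j\le J}a_j\log(z_j/a_j)\preceq\varepsilon_n^2$. The term for $J+1$ is at most $z_{J+1}\preceq\varepsilon_n^2$. The last terms in (4.1) sum to at most $2C_0k/n$, because the $A_j$ are disjoint. □

### 4.2. Convex models

From now on $r_n=n^{-p/(2p+1)}$.

**THEOREM 3.** *Let $\Omega$ be convex and satisfy (2.1). If $1\le\beta<\beta^*(p)$, then $R_n\preceq r_n^2+t_n$.*

The idea is as follows. Suppose that an estimator has a spike of height $b$ at one of its data points. The average of $m$ independent copies is still in the model, and has a spike of height $b/m$ there. The centers of a small covering carry too little information about the data to reproduce this spike, so it must appear in the approximation error. That error is small in Hellinger distance. Hence the spike is narrow, and placing it costs much information.

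Fix an estimator $\eta=\eta^1$ with finite information. Let $\eta^2,\eta^3,\dots$ be independent copies, each computed from its own sample of size $n$. The point $Y$ is still chosen from the sample of $\eta^1$. Extend $P$ and $P_0$ to include the copies, and put

$$k=nr_n^2=r_n^{-1/p},\qquad\omega=r_n^2+\rho^2.$$

In this subsection $m$ and $M$ range over $1,2,4,\dots$. Let $k_m>0$ and $L_m\ge1$ be given. Fix a covering of radius $(mk_m)^{-p}$ with at most $\exp(C_0mk_m)$ centers. By convexity, $\bar f_m=m^{-1}\sum_{l\le m}f_{\eta^l}$ lies in one of its balls. Let $\hat f_m$ be the center of the first such ball. Define

$$F_m=\frac{\bar f_m(Y)}{f_\theta(Y)},\qquad G_m=\frac{\hat f_m(Y)}{f_\theta(Y)},\qquad\xi_m=F_m-G_m,$$

$$\tau_m=m^{-p}\Big(\frac k{k_m}\Big)^{p+1/2},\qquad w_m=\tau_m(4\sqrt{L_m}+\tau_m),\qquad\gamma_m=\frac{k_m}n+\frac{\rho^2}{L_m}.$$

**LEMMA 4.** *For all $m$ and $M$:*

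(i) $P_0(|\xi_m|>w_m)\le\gamma_m$;

(ii) $P(G_m>4L_m+w_m)\preceq\gamma_m$;

(iii) $P\big(|M\xi_M-\xi_1|>4\sum_{m\le M}mw_m\big)\preceq\sum_{m\le M}\gamma_m$.

PROOF. Squared Hellinger distance is convex, so $E_0(\sqrt{F_m}-1)^2\le\rho^2$. Therefore $P_0(F_m>4L_m)\le\rho^2/L_m$. Since $n=k^{2p+1}$,

$$P_0(|\sqrt{F_m}-\sqrt{G_m}|>\tau_m)\le(mk_m)^{-2p}\tau_m^{-2}=k_m/n.$$

Outside these two events, $|\xi_m|\le w_m$ and $G_m\le4L_m+w_m$. This proves (i), and also (ii) with $P_0$ in place of $P$.

Suppose that $\zeta$ is a function of the copies which is symmetric in $\eta^1,\dots,\eta^m$ and takes at most $e^N$ values. The law of $(\zeta,Y)$ is unchanged if $Y$ is chosen from all $mn$ observations behind these $m$ copies. By Lemma 1 with $\lambda=1$, every event $B$ determined by $(\zeta,Y)$ satisfies

$$P(B)\le\frac N{mn}+2P_0(B).\tag{4.2}$$

Taking $\zeta=\hat f_m$ proves (ii).

Let $\hat f_m',F'_m,G_m',\xi_m'$ be the corresponding quantities for $\eta^{m+1},\dots,\eta^{2m}$. These copies are independent of $Y$, so $P(|\xi'_m|>w_m)\le\gamma_m$. Because $2F_{2m}=F_m+F_m'$,

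$$U_m\equiv2G_{2m}-G_m-G_m'=\xi_m+\xi_m'-2\xi_{2m}.$$

The second expression and (i) show that $P_0(|U_m|>2w_m+2w_{2m})\le2\gamma_m+\gamma_{2m}$. The first shows that (4.2) applies, with $\zeta=(\hat f_m,\hat f'_m,\hat f_{2m})$ and $N=2C_0m(k_m+k_{2m})$. Hence

$$P(|U_m|>2w_m+2w_{2m})\preceq\gamma_m+\gamma_{2m}.$$

Part (iii) now follows from the identity

$$M\xi_M-\xi_1=\sum_{m<M}(2m\xi_{2m}-m\xi_m)=\sum_{m<M}m(\xi_m'-U_m).\qquad\square$$

The next lemma says that tall spikes are either rare at the data points or very narrow.

**LEMMA 5.** *Let $1\le\beta<\beta^*(p)$. There are constants $\sigma>0$, $\beta'>\beta$ and $b_0\geq2$, depending only on $\beta$ and $p$, such that for every $b\ge b_0$ some event $B_b$ determined by $(\eta,Y)$ satisfies*

$$P_0(B_b)\preceq r_n^2b^{-\beta'},\qquad P(\{X\ge b\}\setminus B_b)\preceq\omega\,b^{-\sigma}\log b.$$

PROOF. Choose $\kappa\ge1$ with $\kappa(1-p)_+<1$ and $2+\kappa(2p-1)>\beta$. If $p\le1/2$, take $\kappa=1$. If $1/2<p<1$, take $\kappa$ slightly below $1/(1-p)$. If $p\ge1$, take $\kappa$ large. Next choose $\sigma>0$ so small that

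$$\kappa(1-p)_++\sigma(2p+1)<1,\qquad\beta'\equiv2+\kappa(2p-1)-\sigma(4p+1)>\beta.\tag{4.3}$$

Let $L=b^\sigma$ and $b^\kappa\le M<2b^\kappa$. Apply Lemma 4 with $k_m=k/L$ and $L_m=L$. Then $\gamma_m=\omega/L$ and $w_m\le5L^{2p+1}m^{-p}$. Outside an event of $P$-probability $\preceq\omega L^{-1}\log b$, both $G_1$ and $G_M$ are at most $9L^{2p+1}$, and

$$M\xi_M\ge X-G_1-4\sum_{m\le M}mw_m\ge X-CL^{2p+1}M^{(1-p)_+}\log b\ge X-b/2.$$

The last step holds for large $b$ by (4.3). Thus the event

$$\Gamma=\{\xi_M\ge b/(2M),\ G_M\le9L^{2p+1}\}$$

satisfies

$$P(\{X\ge b\}\setminus\Gamma)\preceq\omega L^{-1}\log b.\tag{4.4}$$

Since $b\le M$, on $\Gamma$ we have $\sqrt{F_M}-\sqrt{G_M}\ge b/\{4M(9L^{2p+1}+1)^{1/2}\}$. The covering has radius $r_nL^pM^{-p}$, so Markov's inequality gives

$$P_0(\Gamma)\preceq r_n^2L^{4p+1}M^{2-2p}b^{-2}.\tag{4.5}$$

Symmetry gains a further factor $1/M$. Let $\psi(\eta,y)$ be the probability of $\Gamma$ when $\eta^1=\eta$ and $Y=y$ are held fixed. Let $\bar\psi(y)$ be its mean over the marginal law of $\eta$. For fixed $y$, the projection of $1_\Gamma-\bar\psi(y)$ onto sums of functions of one copy is $\sum_{l\le M}\{\psi(\eta^l,y)-\bar\psi(y)\}$ [Hájek (1968)]. Therefore

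$$M\,\mathrm{Var}\,\psi(\eta,y)\le\bar\psi(y).$$

Define $B_b=\{\psi(\eta,Y)\ge1/2,\ \bar\psi(Y)\le1/4\}$. By Chebyshev's inequality and (4.5),

$$P_0(B_b)\le16P_0(\Gamma)/M\preceq r_n^2b^{-\beta'}.$$

Under $P$ the copies $\eta^2,\dots,\eta^M$ are independent of $(\eta,Y)$, so $P(\Gamma|\eta,Y)=\psi(\eta,Y)$. Hence

$$P(\{X\ge b\}\setminus B_b)\le P(X\ge b,\ \psi<\tfrac12)+P(\bar\psi>\tfrac14)\le2P(\{X\ge b\}\setminus\Gamma)+4P_0(\Gamma).$$

The first term is bounded by (4.4). By (4.3) and (4.5), the second is $\preceq r_n^2/L$. □

PROOF OF THEOREM 3. Apply Lemma 3 with a covering of radius $r_n$, which has at most $e^{C_0k}$ centers, and with $v^2\ge b_0$. On $A$ we have $X\ge V^2>v^2$. Split $A$ into the sets

$$A_b=A\cap\{b\le X<2b\},\qquad b=v^2,2v^2,4v^2,\dots.$$

On $A_b$, $3+\log V^2\le4+\log b$. By (3.1) with $\lambda=\beta$,

$$(4+\log b)P(A_b\cap B_b)\le\beta^{-1}E_0[\varphi(D);A_b]+e^{4\beta}b^\beta P_0(B_b).$$

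Lemma 5 now gives

$$T(A)\le C\omega\sum_b\left(b^{\beta-\beta'}+b^{-\sigma}\log^2b\right),$$

where $C$ does not depend on $v$. Fix $v$ so large that the right side is at most $\omega/4$. Then (3.4) holds with $\varepsilon^2\preceq r_n^2$, and Lemma 2 applies. □

### 4.3. The supremum of the likelihood ratio

When $p>1$, the number of copies can be sent to infinity.

**THEOREM 4.** *Let $\Omega$ be convex and satisfy (2.1) with $p>1$. For every countable $\Omega_0\subset\Omega$ containing $\theta$,*

$$E_\theta\sup_{\eta\in\Omega_0}\left\{\frac1n\log\Lambda_n(\eta)+\frac14h^2(\theta,\eta)\right\}\le Cr_n^2,$$

*where $C$ depends only on $p$ and $C_0$.*

PROOF. See the Appendix.

Thus any estimator in $\Omega_0$ with $\Lambda_n(\hat\eta)\ge\exp(-nr_n^2)$ has rate $r_n$. Also, if $s_n/r_n\to\infty$, then with probability tending to one $\Lambda_n(\eta)\le\exp(-ns_n^2/8)$ for all $\eta\in\Omega_0$ with $h(\theta,\eta)\ge s_n$. This is the likelihood condition in Theorem 2 of Shen and Wasserman (2001), obtained on $\Omega_0$ without brackets. Some restriction such as countability is needed, since metric entropy ignores changes on null sets.

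## 5. Example 1: Sparse spikes

We show that Theorem 2 is sharp. As in the example of Birgé and Massart (1993), perturbations that fit the data are made available only at some distance from the truth. The model, prior and true density do not change with $n$.

**THEOREM 5.** *Let $\beta>1$ and $0<q<p$. There are a countable model satisfying (2.1) and (2.2), a prior with $\pi(\{\theta\})=1/2$ and a constant $c>0$ such that*

$$\pi_\beta(h(\theta,\eta)\le c\varepsilon_n|Y^n)\to0$$

*in probability, where $\varepsilon_n$ is given by (1.2).*

Let $\mu$ be the uniform distribution on $[0,1]\times\{-1,1\}$ and let $f_\theta=1$. For $m=1,2,3,\dots$ define

$$N_m=\lceil2^{2(p-q)m}m^{2p}\rceil,\qquad b_m=N_m^{1/\beta},\qquad a_m=2^{-2qm}/b_m,\qquad\tau_m=\kappa\sqrt{a_m},$$

where $\kappa\in(0,1/2]$ will be chosen below. Let $z_m=1+a_mb_m/N_m$. The sequences $a_m$ and $z_m$ decrease, and

$$a_m\sim2^{-2sm}m^{-2p/\beta},\qquad z_m-1\le(m2^m)^{-2p}.\tag{5.1}$$

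Divide $[0,a_m)$ into $2^m$ equal intervals, called groups, and divide each group into $N_m$ equal cells. Level $m$ consists of the densities

$$f(x,y)=z_m^{-1}(1+\tau_my)(1+b_m1_S(x)),$$

where $S$ is a union of one cell from each group. The model consists of $f_\theta$ and all the levels. The prior gives mass $1/2$ to $\theta$ and spreads mass $2^{-m-1}$ uniformly over level $m$.

**PROPOSITION 1.** *This model satisfies (2.1) and (2.2).*

PROOF. Fix an integer $M\geq1$. The levels $m\le M$ contain at most $\exp(CM2^M)$ densities. A density of level $m>M$ is within $L_1$ distance $2(z_m-1)$ of $1+\tau_my$. By (5.1) it is within Hellinger distance $C(M2^M)^{-p}$ of it. The family $\{1+\tau y;\ 0\le\tau\le1/2\}$ is covered by $O(1/u)$ balls of radius $u$. Hence $H(C(M2^M)^{-p})\preceq M2^M$, which gives (2.1).

The density $f_\theta$ and all the levels $m>M$ lie in the single bracket

$$\frac{1-\tau_M}{z_M}\le f\le(1+\tau_M)\Big(1+\sum_{m>M}b_m1_{[0,a_m)}(x)\Big).$$

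Its size is $\preceq2^{-qM}$, because $a_mb_m=2^{-2qm}$ and $\tau_M\le2^{-qM}$.

For $m\le M$ let $L=\lceil2^{2q(M-m)}\rceil$. If $N_m\le L$, treat each density of level $m$ as a bracket. Otherwise split each group into $L$ runs of at most $2N_m/L$ cells. For each union $S'$ of one run from each group, use the bracket

$$z_m^{-1}(1+\tau_my)\le f\le z_m^{-1}(1+\tau_my)(1+b_m1_{S'}(x)).$$

Its squared size is at most $2a_mb_m/L\le2\cdot2^{-2qM}$. In either case, the logarithm of the number of brackets for level $m$ is at most $2^m\log L\preceq2^m(M-m+1)\preceq2^M$. Hence $H_B(C2^{-qM})\preceq2^M$, which gives (2.2). □

PROOF OF THEOREM 5. For large $n$, let $m$ be the largest integer with $2^m\le na_m$. By (5.1), $na_m\le C_12^m$ for a constant $C_1$ that does not depend on $\kappa$. Also $m\sim\log n$ and $a_m\sim\varepsilon_n^2$. Choose $\kappa$ so that $\beta\kappa^2C_1\le1/10$.

We first bound $Z_n$ from below, using level $m$ only. Write the data as $(x_i,y_i)$, and let $O_n$ be the number of groups that contain some $x_i$. Then $E_\theta O_n\ge(1-e^{-1})2^m$. The occupancy indicators are negatively correlated, so $\mathrm{Var}_\theta\,O_n\le2^m$.

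Within level $m$, the prior chooses cells independently across groups. For an occupied group, the prior mean of $\prod_i(1+b_m1_S(x_i))^\beta$, with the product taken over that group, is at least

$$\frac{N_m-1+(1+b_m)^\beta}{N_m}\ge2.$$

Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, it follows that

$$\log Z_n\ge(O_n-m-1)\log2+\beta\tau_m\sum_iy_i-\beta n\tau_m^2-\beta n(z_m-1).$$

Here $\beta n\tau_m^2\le2^m/10$ and $\tau_m\sum_iy_i=O_P(2^{m/2})$. Also $n(z_m-1)=na_mN_m^{1/\beta-1}=o(2^m)$, because $\beta>1$. Since $(1-e^{-1})\log2>0.43$, we obtain $Z_n\ge\exp(2^m/4)$ with probability tending to one.

Now consider the numerator. By looking at the second coordinate, we see that level $l$ is at Hellinger distance at least $\tau_l/2$ from $\theta$. So, for a fixed integer $m_0$, the ball $A_n=\{\eta;\ h(\theta,\eta)<\tau_{m+m_0}/2\}$ contains only $\theta$ and members of levels $l>m+m_0$. At level $l$,

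$$\int f^\beta d\mu\le\cosh(\beta\tau_l)\left\{1+\frac{a_l(1+b_l)^\beta}{N_l}\right\}\le e^{Ca_l}.$$

By (5.1), we can fix $m_0$ so large that

$$E_\theta\int_{A_n}\Lambda_n^\beta\,d\pi\le\exp(Cna_{m+m_0})\le\exp(2^m/8).$$

Markov's inequality gives $\pi_\beta(A_n|Y^n)\to0$ in probability. Finally, $\tau_{m+m_0}\sim\varepsilon_n$. □

## 6. Example 2: Densities that are smooth in $L_1$

The threshold in Theorem 3 is attained by a standard smoothness class. For a density $f$ on $[0,1)$, let $f_j$ be obtained by averaging $f$ over dyadic intervals of length $2^{-j}$. For $0<\alpha<1$ let

$$\Omega_\alpha=\left\{f;\ \int f=1,\ f\ge\frac12,\ \|f-f_j\|_1\le2^{-\alpha j}\text{ for all }j\ge0\right\}.$$

This is a convex class of Besov type. We use the version $\lim_jf_j$, set equal to 1 where there is no finite limit. Put

$$p(\alpha)=\min\left\{\alpha,\frac\alpha{2(1-\alpha)}\right\}.$$

This function increases from 0 to 1, and $\beta^*(p(\alpha))=1/(1-\alpha)$. The latter is the exponent in the Sobolev embedding for the class.

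**PROPOSITION 2.** *For $\Omega_\alpha$ and small $u$, $H(u)\preceq u^{-1/p(\alpha)}\log^4(1/u)$.*

PROOF. See the Appendix.

**THEOREM 6.** *Consider the model $\Omega_\alpha$, $0<\alpha<1$.*

(i) *If $1\le\beta<1/(1-\alpha)$, then $R_n\preceq n^{-2p/(2p+1)}+t_n$ for every $0<p<p(\alpha)$, every $\theta$ and every prior satisfying (2.3).*

(ii) *Let $f_\theta=1$. There is a prior with $\pi(\{\theta\})=1/2$ such that, for every $\beta>1/(1-\alpha)$ and every data sequence, $Z_n<\infty$ for all $n$ and*

$$\pi_\beta(h(\theta,\eta)<1/16|Y^n)\to0.$$

*Consequently, Theorem 3 fails for every $\beta>\beta^*(p)$. Moreover, Theorem 4 fails for every $p<1$.*

PROOF. Part (i) follows from Theorem 3 and Proposition 2 by taking $p$ close to $p(\alpha)$.

For (ii), let $f_*$ equal $5/4$ on $[0,1/2)$ and $3/4$ on $[1/2,1)$. Put $c_m=2^{-\alpha m}/16$. Level $m\geq1$ consists of the densities

$$f=f_*+c_m\Big(\frac{2^m}m\sum_{l=1}^m1_{I_l}-1\Big),\tag{6.1}$$

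where $I_1,\dots,I_m$ are dyadic intervals of length $2^{-m}$, not necessarily distinct. Then $f\ge1/2$ and $\|f-f_*\|_1\le2c_m\le1/8$. The norm $\|f-f_j\|_1$ is at most $3/8$ for $j=0$, at most $2c_m$ for $1\le j<m$, and 0 for $j\ge m$. So $f\in\Omega_\alpha$. Also $h(f,1)\ge\|f-1\|_1/2\ge1/16$.

Give level $m$ prior mass $c2^{-m^{3/2}}$, where $c$ makes the total $1/2$. Within a level, choose the intervals independently and uniformly. Since $f\le2^{m+1}$ at level $m$, $Z_n$ is always finite.

At level $m=n$, the choice with $Y_i\in I_i$ for all $i$ has conditional prior probability $2^{-n^2}$. Its likelihood ratio is at least $(c_n2^n/n)^n$. Hence

$$Z_n\ge c\,2^{-n^{3/2}}\left\{2^{(\beta-1)n}(c_n/n)^\beta\right\}^n.\tag{6.2}$$

This tends to infinity when $\beta(1-\alpha)>1$. The posterior probability in (ii) equals $1/(2Z_n)$, so it tends to 0.

Given $\beta>\beta^*(p)$, choose $\alpha$ with $\beta^*(p)<1/(1-\alpha)<\beta$. Then $p(\alpha)>p$, so $\Omega_\alpha$ satisfies (2.1), and (ii) applies. Finally, given $p<1$, choose $\alpha$ with $p(\alpha)>p$. For fixed $n$, each level $m\ge n$ contains a density with $\Lambda_n\ge(c_m2^m/m)^n$. So the supremum of $\Lambda_n$ over the countable family (6.1) is infinite. □

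Without convexity, the same construction works for all powers at once.

**THEOREM 7.** *There are a countable model with $H(u)=O(\log^4(1/u))$ as $u\to0$ and a prior with $\pi(\{\theta\})=1/2$ for which the conclusion of Theorem 6(ii) holds for every $\beta>1$.*

PROOF. Take $c_m=2^{-\sqrt m}/16$ in (6.1). Let the model consist of these densities and $f_\theta=1$, with the same prior weights. Now (6.2) tends to infinity for every $\beta>1$. All levels with $2c_m\le u^2$ lie within Hellinger distance $u$ of $f_*$. The other levels have $m\preceq\log^2(1/u)$, and level $m$ has at most $2^{m^2}$ members. □

## 7. Discussion

At $\beta=1$ our rates are those already given by Ghosal, Ghosh and van der Vaart (2000). For general models, their removal of brackets does not extend to any larger power. For convex models it extends up to $\beta^*(p)$, where the worst case changes abruptly from the usual rate to inconsistency.

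The lower bounds use specially constructed priors, so they limit general theorems and need not describe a particular prior used in practice. We have not settled the boundary cases $\beta=\beta^*(p)$ in Theorem 3 and $p=1$ in Theorem 4. The exact rate for convex models that satisfy both entropy conditions when $\beta>\beta^*(p)$ also remains open.

##APPENDIX: TECHNICAL PROOFS

PROOF OF THEOREM 4. We show that every estimator with finitely many values satisfies

$$Eg(X)\le-\rho^2/4+Cr_n^2.\tag{A.1}$$

For a finite $\Omega_0$, the theorem follows by applying (A.1) to a maximizer of the expression in braces. The countable case follows by monotone convergence. Below, constants do not depend on $L$, $k'$ or $J$.

*Step 1.* Let $k'>0$, $L\ge1$ and $\sigma=(p-1)/(2p+2)$. Apply Lemma 4 with $k_m=k'm^{-\sigma}$ and $L_m=Lm^\sigma$. Then

$$\tau_m\le\tau_1=(k/k')^{p+1/2},\qquad mw_m\le w_1m^{-(p-1)/2},\qquad\gamma_m=\gamma_1m^{-\sigma}.$$

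Since $\eta$ takes finitely many values, $D$ is bounded. So part (i) of the lemma gives $P(|\xi_M|>w_M)\to0$. Letting $M\to\infty$ in part (iii), we obtain

$$P\big(|X-G_1|>C\tau_1(\sqrt L+\tau_1)\big)\preceq k'/n+\rho^2/L.\tag{A.2}$$

Take $k'=k/L$ and use part (ii). This gives $P(X>CL^{2p+1})\preceq\omega/L$ for every $L\ge1$. By integration, for all large $L$,

$$E\log_+(X/L)\preceq\omega L^{-1/(2p+1)}.\tag{A.3}$$

*Step 2.* We now use adaptive truncation as in Ossiander (1987), with (A.2) taking the place of brackets. Choose $J\geq1$ so that $\eta$ takes at most $\exp(2^Jk)$ values. For $0\le j<J$, let $X_j$ be the variable $G_1$ corresponding to $k'=2^jk$. Its covering has radius $\delta_j=2^{-jp}r_n$. Let $X_J=X$.

Put $\ell=g(X)$ and $\ell_j=g(X_j)$. Then $E_0(\ell-\ell_j)^2\preceq\delta_j^2$. By (A.2), for a suitable $C\ge1$,

$$P(|\ell-\ell_j|>a_j)\preceq2^jr_n^2+\rho^2/L,\qquad a_j=C\sqrt L\,2^{-j(p+1/2)}.\tag{A.4}$$

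Let $N$ be the first $j<J$ with $|\ell_{j+1}-\ell_j|>2a_j$, and let $N=J$ if there is none. Then

$$\ell=\ell_0+\sum_{j<J}W_j+(\ell-\ell_N),\qquad W_j=(\ell_{j+1}-\ell_j)1\{N>j\}.$$

The variable $W_j$ is bounded by $2a_j$. It is determined by $Y$ and the approximations of orders $0,\dots,j+1$, which together take at most $\exp(C2^jk)$ values. By (3.2) with $\lambda=1/a_j$,

$$\sum_j(E-E_0)W_j\preceq\sum_j\left(a_j2^jr_n^2+\delta_j^2/a_j\right)\preceq\sqrt L\,r_n^2.$$

For $j<J$ we have $P_0(N=j)\preceq\delta_j^2/a_j^2$. The Cauchy-Schwarz inequality then gives

$$E_0|\ell-\ell_N|\preceq\sum_j\delta_j^2/a_j\preceq r_n^2.$$

It remains to bound $E(\ell-\ell_N)$. The difference vanishes if $N=J$. Otherwise there is a first index $i\le N+1$ with $|\ell-\ell_i|>a_i$. If $i\ge1$, then

$$|\ell-\ell_N|\le|\ell-\ell_{i-1}|+\sum_{i-1\le j<N}2a_j\preceq a_i.$$

If $i=0$, then

$$\ell-\ell_N\le\ell-\ell_0+\sum_j2a_j\le\log_+(X/L)+Ca_0.$$

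By (A.3) and (A.4),

$$E(\ell-\ell_N)\preceq\sum_ia_i(2^ir_n^2+\rho^2/L)+\omega L^{-1/(2p+1)}\preceq\sqrt L\,r_n^2+\rho^2L^{-1/(2p+1)}.$$

Combine these bounds with (3.3) and with (3.5), applied to $\ell_0$:

$$E\ell\le-\rho^2/2+C\sqrt L\,r_n^2+C\rho^2L^{-1/(2p+1)}.$$

A large fixed $L$ gives (A.1). □

PROOF OF PROPOSITION 2. Let $J$ be the least integer with $2^{-\alpha J}\le u^2$. Then $h^2(f,f_J)\le\|f-f_J\|_1\le u^2$. Write $f_J=1+\sum_{j=1}^Jd_j$, where $d_j=f_j-f_{j-1}$ and $\|d_j\|_1\le3\cdot2^{-\alpha j}$.

Round the $2^j$ values of $d_j$ toward zero, to multiples of $v_j=u^22^{\alpha j}/J^2$. The rounding error has squared $L_2$ norm at most $v_j\|d_j\|_1\le3u^2/J^2$. So the total error has $L_2$ norm at most $\sqrt3u$. For functions bounded below by $1/2$, the Hellinger distance is at most $2^{-1/2}$ times the $L_2$ distance. Thus two members of $\Omega_\alpha$ with the same rounded values are within Hellinger distance $(2+\sqrt6)u<5u$.

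The rounded $d_j$ is $v_j$ times an integer vector of length $2^j$, whose $\ell_1$ norm is at most

$$n_j=3J^2\,2^{j(1-2\alpha)}u^{-2}.$$

The number of such vectors is at most $\min\{(2n_j+1)^{2^j},(2^{j+1}+1)^{n_j}\}$. Its logarithm is $\preceq J\min(2^j,n_j)$.

If $\alpha\le1/2$, then $n_j\le n_J\preceq J^2u^{-2(1-\alpha)/\alpha}$. If $\alpha>1/2$, then

$$\min(2^j,n_j)\le(2^j)^{1-1/(2\alpha)}n_j^{1/(2\alpha)}\preceq J^2u^{-1/\alpha}.$$

Summing over $j$ gives $H(5u)\preceq J^4u^{-1/p(\alpha)}$, and $J\sim\log(1/u)$. □
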